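# How Many Order Statistics Can Be Jointly Gaussian? Sharp Lower Bounds in the Entropic CLT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic central limit theorem (CLT) of Cardone, Dytso and Rush concerns one central order statistic. This paper determines how far it extends to $m$ order statistics taken jointly. The lower bounds hold for every sample size $n$ and every parent density, which may depend on $n$ and on the ranks. Two central order statistics cannot approach a Gaussian vector in relative entropy faster than $1/n$. For $\log n\ll m\ll n$, the smallest attainable relative entropy is $(1+o(1))m^2/(3n)$. If $m/\sqrt n\to\infty$, the total variation distance to every Gaussian vector tends to one. For given ranks, the infimum over parents is computed up to a boundary term, which is $O(1/n)$ for central ranks. Up to location and scale, the sine density is the only fixed parent that attains it to this accuracy for all ranks. Finally, for $\beta$-Hölder parents satisfying positivity and integrability conditions, the worst-case threshold for evenly spaced central ranks is $m=o(n^{\beta/2})$.

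## I. Introduction

Let $X_{(1)}\le\dots\le X_{(n)}$ be the sorted values of $n$ independent draws from a parent distribution with cumulative distribution function (cdf) $F$ and probability density function (pdf) $f$. Cardone, Dytso and Rush [1] proved, under mild conditions on the parent, that the relative entropy between $X_{(np)}$ and its Gaussian approximation is $O(1/\sqrt n)$. Many procedures use several order statistics at once. The interquartile range uses two, and a quantile plot uses all of them.

In this paper, we ask how far the entropic CLT can be pushed for a vector
$$\mathbf X=(X_{(k_1)},\dots,X_{(k_m)})$$
when the parent, the ranks and the approximating Gaussian are all chosen as favorably as possible. For $m=1$ there is no obstruction at any given $n$, since a suitable parent makes $X_{(k_1)}$ exactly Gaussian. We show that an obstruction appears as soon as $m=2$, and we find its size.

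### A. Prior Work

The entropic CLT for sums was established by Barron [2], and its exact rates by Bobkov, Chistyakov and Götze [3]. Versions are known for one order statistic [1] and for the maximum likelihood estimator [4].

Joint asymptotic normality of finitely many sample quantiles is classical [5]. A growing number of quantiles was considered by Weiss [6] and by Ikeda and Matsunawa [7], who gave sufficient conditions for convergence in total variation. For the uniform parent, Reiss [8, Sec. 4.5] bounds this distance by a multiple of $(\sum_j (k_{j+1}-k_j)^{-1})^{1/2}$, and he also treats smooth parents. Thus it is known that $o(\sqrt n)$ quantiles can be asymptotically jointly Gaussian. We are not aware of an earlier converse that holds for all parents, or of a result identifying the best parent.

Two known facts motivate our first inequality. The mutual information between order statistics does not depend on the parent [9]. Their correlation is largest for the uniform parent, as shown by Terrell [10] and by Székely and Móri [11]; see also [12].

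### B. Contributions and Outline

Section II contains four theorems.

- Theorem 1 is a finite-sample lower bound for every parent density, with equality only for the uniform one.
- Theorem 3 evaluates the infimum over parents up to a boundary term and identifies the optimal parent.
- Theorem 4 is an exponential strong converse in total variation.
- Theorem 5 gives the rate for central ranks under interval versions of the conditions of [1], and shows how it deteriorates for Hölder densities.

Section III collects the ancillary results, and Section IV discusses what remains open. The longer proofs are in the appendices.

### C. Notation

Every parent is assumed to have a pdf, and logarithms are natural. We write $h$, $D$ and $d_{\rm TV}$ for differential entropy, relative entropy and total variation distance (with values in $[0,1]$). For a random vector $W$ with a pdf, let
$$\mathsf D(W)=\inf_{G\text{ Gaussian}}D(W\|G).$$
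This equals $\frac12\log\det(2\pi \mathrm e\operatorname{Cov}W)-h(W)$ if $W$ has finite second moments, and is infinite otherwise. For a gamma variable with shape $x$, its value is
$$\delta(x)=\tfrac12\log(2\pi \mathrm e x)-x-\log\Gamma(x)+(x-1)\psi(x),$$
where $\psi$ is the digamma function. In particular, $\delta(1)=\frac12\log(2\pi/\mathrm e)$.

Put $N=n+1$ and $0=k_0<k_1<\dots<k_m<k_{m+1}=N$. Define
$$d_j=k_{j+1}-k_j,\qquad l_j=N-k_j,\qquad p_j=\frac{k_j}N,\qquad \rho_j=\sqrt{\frac{k_jl_{j+1}}{k_{j+1}l_j}}.$$
For $\alpha\in(0,1/2)$, the ranks are *$\alpha$-central* if $p_1,\dots,p_m\in[\alpha,1-\alpha]$.

Let $Q=F^{-1}$, and let $q=1/(f\circ Q)$ be its almost everywhere derivative. We realize $X_{(k_j)}=Q(U_j)$, where $\mathbf U=(U_1,\dots,U_m)$ consists of the uniform order statistics with the same ranks. The following facts are standard [14]:

- $U_j\sim\mathsf{Beta}(k_j,l_j)$, and we denote its pdf by $\pi_j$.
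- $\mathbf U$ is a Markov chain whose spacings are $\mathsf{Dirichlet}(d_0,\dots,d_m)$.
- $\mathbb E[U_i|U_j]$ is affine in $U_j$, and the correlation of $U_j$ and $U_{j+1}$ is $\rho_j$.

The pdf of $\mathbf X$ is that of $\mathbf U$ at $(F(x_j))_j$, multiplied by $\prod_jf(x_j)$. Hence, when $\mathbf X$ has finite second moments,
$$h(\mathbf X)=h(\mathbf U)+\sum_{j=1}^m\mathbb E[\log q(U_j)].\tag{1}$$

Let $\tau(u)=u(1-u)$. If $B\sim\mathsf{Beta}(a,b)$ has pdf $\pi_B$, and $g$ is nondecreasing with $\mathbb E|g(B)|<\infty$, integration by parts gives
$$\operatorname{Cov}(g(B),B)=\frac1{a+b}\int_0^1\tau\,\pi_B\,\mathrm dg.\tag{2}$$

The constants $C,c>0$, and those implied by $O(\cdot)$, are absolute. The exceptions are Section II-D and Appendices D and F, where they may depend on $\alpha$, $\beta$ and the parent.

## II. Main Results

### A. A Lower Bound for Every Parent

**Theorem 1.** *Let $m\ge2$. For every parent,*
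$$\mathsf D(\mathbf X)\ge\sum_{j=1}^m\mathsf D(X_{(k_j)})+\sum_{j=1}^{m-1}J_j,\tag{3}$$
*where*
$$J_j:=\delta(d_j)-\delta(k_{j+1})-\delta(l_j)+\delta(N)\ \ge\ \frac{\rho_j^2}{3}\Big(\frac1{d_j}+\frac1N\Big).\tag{4}$$
*If $\mathsf D(\mathbf X)<\infty$, equality holds in (3) if and only if the parent is uniform on an interval.*

*Proof:* We may assume that $\mathsf D(\mathbf X)<\infty$. Then all second moments and entropies below are finite.

The determinant of $\operatorname{Cov}\mathbf X$ is the product of the mean squared errors of the best affine predictors of each coordinate from the later ones. By the Markov property, for $j<m$ the $j$-th error is at least
$$v_j=\mathbb E\big[\operatorname{Var}(Q(U_j)\,|\,U_{j+1})\big].$$
Using (1) and the chain rule for $h(\mathbf U)$, we obtain
$$\mathsf D(\mathbf X)\ge\mathsf D(X_{(k_m)})+\sum_{j=1}^{m-1}\Delta_j,\tag{5}$$
where
$$\Delta_j=\tfrac12\log(2\pi\mathrm e v_j)-h(U_j|U_{j+1})-\mathbb E[\log q(U_j)].$$

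The Székely–Móri theorem ([11], [12, Thm. 2.1 and Sec. 3]) states that, for square-integrable $g(U_j)$,
$$\operatorname{Var}\mathbb E[g(U_j)|U_{j+1}]\le\rho_j^2\operatorname{Var}g(U_j),$$
with equality only for affine $g$. Therefore,
$$\begin{aligned}
\Delta_j&\overset{\rm(a)}\ge\mathsf D(X_{(k_j)})+I(U_j;U_{j+1})+\tfrac12\log(1-\rho_j^2)\\
&\overset{\rm(b)}=\mathsf D(X_{(k_j)})+\mathsf D(U_j,U_{j+1})-\mathsf D(U_j)-\mathsf D(U_{j+1})\\
&\overset{\rm(c)}=\mathsf D(X_{(k_j)})+J_j.
\end{aligned}\tag{6}$$
Here (a) uses $v_j\ge(1-\rho_j^2)\operatorname{Var}Q(U_j)$, (b) uses that $\rho_j$ is the correlation of the pair, and (c) is Lemma 6.

This proves (3). Equality forces $Q$ to be affine. Conversely, for affine $Q$ both (5) and (a) are equalities.

For (4), the integral representation in Lemma 6 gives
$$\begin{aligned}J_j&=\int_0^\infty\mathrm e^{-d_jt}(1-\mathrm e^{-k_jt})(1-\mathrm e^{-l_{j+1}t})\,w(t)\,\mathrm dt\\&\ge\frac13\Big(\frac1{d_j}-\frac1{k_{j+1}}-\frac1{l_j}+\frac1N\Big)=\frac{\rho_j^2}3\Big(\frac1{d_j}+\frac1N\Big).\qquad\blacksquare\end{aligned}$$

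For example, the two sample quartiles ($k_1=N/4$, $k_2=3N/4$) satisfy $\mathsf D(\mathbf X)\ge1/(9N)$, whatever the parent.

**Corollary 2.** *For every parent and all ranks,*
$$\mathsf D(\mathbf X)\ge\frac{(m-1-\log n)_+^2}{3n}.\tag{7}$$
*For $\alpha$-central ranks,*
$$\mathsf D(\mathbf X)\ge\frac{\alpha^2}3\sum_{j=1}^{m-1}\frac1{d_j}\ge\frac{\alpha^2(m-1)^2}{3n}.\tag{8}$$
*The infimum of $\mathsf D(\mathbf X)$ over parents and over sets of $m$ ranks tends to zero if and only if $m=o(\sqrt n)$. It equals $(1+o(1))m^2/(3n)$ whenever $m/\log n\to\infty$ and $m/n\to0$.*

*Proof:* By Theorem 1 and the Cauchy–Schwarz inequality, $\mathsf D(\mathbf X)\ge(\sum_{j=1}^{m-1}\rho_j)^2/(3n)$. Now $\rho_j\ge1+\log\rho_j$ and $\prod_j\rho_j^2=k_1l_m/(k_ml_1)\ge n^{-2}$, which gives (7). For central ranks $\rho_j\ge\alpha$, which gives (8).

For the upper bounds, take the uniform parent and gaps that differ by at most one. Lemma 6 gives $\mathsf D(\mathbf U)\le\sum_{j=0}^m\delta(d_j)$, and $\delta(x)\sim1/(3x)$. ∎

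### B. The Optimal Parent

The uniform parent minimizes the excess of $\mathsf D(\mathbf X)$ over its marginal terms, but in general it does not minimize $\mathsf D(\mathbf X)$ itself. Define
$$H=\sum_{j=1}^m\Big(\frac1{k_j}+\frac1{l_j}\Big),\qquad M=\sum_{j=1}^{m-1}\delta(d_j)-\frac H4,\qquad\varepsilon=\frac1{k_1}+\frac1{l_m}.$$

**Theorem 3.** *There is an absolute constant $C$ such that the following hold.*

1. *Every parent satisfies $\mathsf D(\mathbf X)\ge M-C\varepsilon$ for all $n$ and all ranks.*
2. *The sine density $f(x)=\frac12\sin x$ on $[0,\pi]$ satisfies $\mathsf D(\mathbf X)\le M+C\varepsilon$ for all $n$ and all ranks.*
3. *If a fixed parent satisfies $\mathsf D(\mathbf X)\le M+C'\varepsilon$ for some $C'$, all large $n$ and all ranks, then it is the sine density up to location and scale.*

*Proof:* For $1\le j<m$, let
$$e_j=\frac1{k_j}-\frac1{k_{j+1}}+\frac1{l_{j+1}}-\frac1{l_j}.\tag{9}$$
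These terms telescope, so $\sum_je_j\le\varepsilon$. Part 1 follows by inserting Lemma 8 into (5).

For part 2, Lemma 7 gives $\mathsf D(\mathbf X)\le\mathsf D(\mathbf U)+L+T/2$. By Lemmas 6 and 9,
$$\begin{aligned}
\mathsf D(\mathbf U)&=\sum_{j=1}^{m-1}\delta(d_j)-\frac mN+O(\varepsilon),\\
L&=\frac{3m}{2N}-\frac{3H}8+O(\varepsilon),\\
\frac T2&\le\frac H8-\frac m{2N}+O(\varepsilon).
\end{aligned}$$
The right sides add up to $M+O(\varepsilon)$. Part 3 is proved in Appendix D. ∎

For $\alpha$-central ranks, $\varepsilon\le2/(\alpha N)$ however large $m$ is. For the whole sorted sample, Theorem 3 gives
$$\inf_F\mathsf D(X_{(1)},\dots,X_{(n)})=\frac n2\log\frac{2\pi}{\mathrm e}-\frac12\log n+O(1).$$
By Lemma 6, the uniform parent exceeds this value by $\frac12\log n+O(1)$.

### C. A Strong Converse in Total Variation

A large relative entropy can be caused by a rare event. The next theorem shows that the barrier at $\sqrt n$ is not of this kind. Let
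$$\mathcal A=\{1\le j<m:\ d_j\le\min(k_j,l_{j+1})\}.$$

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every parent, all ranks and every Gaussian vector $\mathbf G$,*
$$1-d_{\rm TV}(\mathbf X,\mathbf G)\le\exp\Big(-c\sum_{j\in\mathcal A}\frac1{d_j}\Big)\le\exp\Big(-\frac{c\,(m-1-3\log n)_+^2}{n}\Big).$$

*Proof:* We may assume that $\mathbf G$ is nondegenerate, since otherwise the distance is one.

Among the intervals $[k_j,k_{j+1}]$ with $j\in\mathcal A$, select a shortest one. Discard all intervals that meet $(k_j-d_j,k_{j+1}+d_j)$, and repeat with those that remain. Each step discards at most three intervals, including the selected one, and none is shorter than the selected one. The selected indices therefore form a set $\mathcal A'$ with
$$\sum_{j\in\mathcal A'}\frac1{d_j}\ge\frac13\sum_{j\in\mathcal A}\frac1{d_j}.$$

Keep only the pairs of coordinates indexed by $\mathcal A'$, which cannot increase the distance. Reveal these pairs in the reverse order of selection. When the pair $(k_j,k_{j+1})$ is revealed, all previously revealed ranks, as well as $0$ and $N$, are at distance at least $d_j$ from it.

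Conditionally on the revealed values, this pair of $\mathbf X$ consists of the order statistics of ranks $a$ and $a+d_j$ in a sample of size $a+d_j+b-1$ from a truncated parent, where $a,b\ge d_j$. The corresponding conditional law for $\mathbf G$ is Gaussian. By Lemma 10, the two conditional laws are at distance at least $c_0/\sqrt{d_j}$.

The affinity $\mathsf B=\int\sqrt{f_1f_2}$ of two pdfs satisfies
$$1-d_{\rm TV}\le\mathsf B\le\sqrt{1-d_{\rm TV}^2}.$$
Each conditional affinity is thus at most $\exp(-c_0^2/(2d_j))$. Integrating out one pair at a time bounds the joint affinity by the product of these numbers. This proves the first inequality with $c=c_0^2/6$.

If $j\notin\mathcal A$, then $k_{j+1}>2k_j$ or $l_j>2l_{j+1}$. There are at most $2\log_2n\le3\log n$ such indices, so the second inequality follows from Cauchy–Schwarz. ∎

### D. Rates for a Fixed Parent

Let $S=\sum_{j=0}^m1/d_j$.

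**Theorem 5.** *Fix $\alpha\in(0,1/2)$ and $\beta\in(0,1]$, and consider the conditions*

1. *$\|f\|_2<\infty$;*
2. *on a neighborhood of $[\alpha,1-\alpha]$, $Q$ has a positive, $\beta$-Hölder derivative; and*
3. *$\mathbb E|X|^r<\infty$ for some $r>0$, where $X\sim f$.*

*(a) Under these conditions, $\mathsf D(\mathbf X)=O(n^{1-\beta}S)$ as $n\to\infty$, uniformly over $\alpha$-central ranks.*

*(b) Let $\beta<1$. Suppose that $\alpha$-central ranks with $\min_jd_j/\sqrt n\to\infty$ are given along an infinite set of sample sizes. Then some fixed parent satisfying 1)–3) has $\mathsf D(\mathbf X)\ge c\min\{1,n^{1-\beta}S\}$ for infinitely many of these $n$.*

The proof is in Appendix F. The Gaussian, exponential and Cauchy parents satisfy the conditions with $\beta=1$. In that case, (8) and part (a) give the exact order for any $m\ge2$ ranks that are $\alpha$-central:
$$\mathsf D(\mathbf X)=\Theta\Big(\sum_{j=1}^{m-1}\frac1{k_{j+1}-k_j}\Big).$$

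For ranks spread evenly over $[\alpha N,(1-\alpha)N]$, we have $S=\Theta(m^2/n)$. Hence $\mathsf D(\mathbf X)\to0$ for all parents satisfying 1)–3) if and only if $m=o(n^{\beta/2})$. For necessity, pass to a subsequence on which $m\ge cn^{\beta/2}$. Apply part (b) if $m/\sqrt n\to0$ along it, and (8) otherwise.

## III. Ancillary Results

### A. Uniform Order Statistics

The first lemma is proved in Appendix A.

**Lemma 6.** *Let $\eta(x)=\frac12\log(x(x+1))-\psi(x)$, so that $0<\eta(x)=1/x+O(x^{-2})$ for $x\ge1$. Then*
$$\mathsf D(\mathbf U)=\sum_{j=0}^m\delta(d_j)-\delta(N)-m\,\eta(N).$$
*Moreover, $\delta(x)=\int_0^\infty\mathrm e^{-xt}w(t)\,\mathrm dt$, where $\frac13\le w\le1$ and $w(0+)=\frac13$. In particular, $\delta$ is decreasing, $\delta(x)\le1/x$, and $\delta(x)\sim1/(3x)$ as $x\to\infty$.*

### B. A Decomposition of the Relative Entropy

The next lemma is a multivariate counterpart of the three-term decomposition in [1]. Suppose that $\mathbf X$ has finite second moments. Define the regression slopes and normalized residuals
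$$s_j=\frac{\operatorname{Cov}(Q(U_j),U_j)}{\operatorname{Var}U_j}>0,\qquad R_j=\frac{Q(U_j)-\mathbb EQ(U_j)}{s_j}-(U_j-p_j),$$
and set $R_0=R_{m+1}=0$. If $Q$ is locally absolutely continuous, then (2) gives
$$s_j=\frac{\mathbb E[q(U_j)\tau(U_j)]}{\mathbb E[\tau(U_j)]}.\tag{10}$$

**Lemma 7.** *Let*
$$L=\sum_{j=1}^m\big(\log s_j-\mathbb E\log q(U_j)\big),\qquad T=\sum_{j=0}^mt_j,\qquad t_j=\frac{N(N+1)}{d_j}\,\mathbb E(R_{j+1}-R_j)^2.$$
*Then $\mathsf D(\mathbf X)=\mathsf D(\mathbf U)+L+K$, where $\frac12\log(1+T)\le K\le T/2$.*

*Proof:* The residual $R_j$ is a function of $U_j$ that is orthogonal to $1$ and $U_j$. Since $\mathbb E[U_i|U_j]$ is affine, $R_j$ is uncorrelated with every $U_i$. Thus $(Q(U_j)/s_j)_j$ has covariance $\Sigma+\operatorname{Cov}\mathbf R$, where $\Sigma=\operatorname{Cov}\mathbf U$. By (1), the identity holds with
$$K=\tfrac12\log\det(I+\Sigma^{-1}\operatorname{Cov}\mathbf R).$$

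For $i\le j$ we have $\Sigma_{ij}=p_i(1-p_j)/(N+1)$, a multiple of the Brownian bridge covariance. Hence
$$x^{\sf T}\Sigma^{-1}x=N(N+1)\sum_{j=0}^m\frac{(x_{j+1}-x_j)^2}{d_j},\qquad x_0=x_{m+1}=0.$$
The eigenvalues of $\Sigma^{-1}\operatorname{Cov}\mathbf R$ are therefore nonnegative and sum to $T$, which gives both bounds. ∎

### C. Second-Order Bounds

The following two lemmas are proved in Appendices B and C.

**Lemma 8.** *If $\mathsf D(\mathbf X)<\infty$, then for $1\le j<m$,*
$$\Delta_j\ge\delta(d_j)-\frac1{4k_j}-\frac1{4l_{j+1}}-Ce_j.$$

**Lemma 9.** *For the sine density,*
$$L=\frac{3m}{2N}-\frac{3H}8+O(\varepsilon),\qquad T\le\frac H4-\frac mN+O(\varepsilon).$$

### D. Two Order Statistics in Total Variation

The last lemma is proved in Appendix E.

**Lemma 10.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le d\le\min(a,b)$, and let $(Y_1,Y_2)$ be the order statistics of ranks $a$ and $a+d$ in a sample of size $a+d+b-1$ from any parent. Then $d_{\rm TV}((Y_1,Y_2),\mathbf G)\ge c_0/\sqrt d$ for every Gaussian vector $\mathbf G$.*

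## IV. Discussion and Conclusion

The parent acts on each order statistic separately, through the map $Q$. Such a map can remove the skewness of a marginal, but it can do little about the skewness of a short spacing. This is why a short gap of length $d$ costs about $\delta(d)$ under every parent, and why no stronger hypothesis can extend the entropic CLT beyond $o(\sqrt n)$ order statistics.

The remaining freedom is used best by $Q(u)=2\arcsin\sqrt u$, the quantile function of the sine density. This map is familiar as the variance-stabilizing transformation of the binomial distribution [15].

Two constants are left undetermined. When $m$ is bounded and the ranks are central and well separated, the error in Theorem 3 has the same order as the main term. In that case we obtain the order $1/n$ and the explicit bound (3), but not the best constant. We have also not found the best exponent $c$ in Theorem 4.

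## Appendix A: Proof of Lemma 6

Let $h_\Gamma(x)=x+\log\Gamma(x)+(1-x)\psi(x)$ be the gamma entropy. The formula for the Dirichlet entropy can be written as
$$h(\mathbf U)=\sum_{j=0}^mh_\Gamma(d_j)-h_\Gamma(N)-m\psi(N).$$
Also, $\det\operatorname{Cov}\mathbf U=(N+1)^{-m}\prod_{j=0}^m(d_j/N)$. These two identities give the formula for $\mathsf D(\mathbf U)$.

Next, $\delta'(x)=\frac1{2x}-1+(x-1)\psi'(x)$ and $\psi'(x)=\int_0^\infty\mathrm e^{-xt}g(t)\,\mathrm dt$, where
$$g(t)=\frac t{1-\mathrm e^{-t}}=1+\frac t2+\sum_{i\ge1}\frac{2t^2}{t^2+4\pi^2i^2}.$$
Integration by parts yields
$$-\delta'(x)=\int_0^\infty\mathrm e^{-xt}\big(g(t)-g'(t)-\tfrac12\big)\,\mathrm dt.$$
From the two expressions for $g$, we have $1+t/2\le g\le1+t$ and $1/2\le g'\le1/2+t/6$. Hence $w=(g-g'-\frac12)/t$ lies in $[\frac13,1]$, and the series gives $w(0+)=\frac13$. Since $\delta(\infty)=0$ by Stirling's formula, integrating from $x$ to $\infty$ completes the proof. ∎

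## Appendix B: Proof of Lemma 8

Here and in Appendices C and D, write
$$(U,V)=(U_j,U_{j+1}),\quad a=k_j,\quad d=d_j,\quad b=l_{j+1},\quad\bar a=a+d,\quad\bar b=b+d.$$
Then $e_j=d/(a\bar a)+d/(b\bar b)\ge\frac12(a^{-2}+b^{-2})$. If $b=1$, then $e_j\ge1/2$, and the claim follows because $\Delta_j\ge0$ by (6). Assume from now on that $b\ge2$.

**A lower bound on $v_j$.** The ratio $B=U/V\sim\mathsf{Beta}(a,d)$ is independent of $V$. Consider the test variable
$$\xi=\frac{U-aV/\bar a}{\sqrt{\tau(V)}}.$$
It satisfies $\mathbb E[\xi|V]=0$ and
$$\mathbb E\xi^2=\frac{\bar a}{b-1}\operatorname{Var}B,\qquad\operatorname{Var}B=\frac{ad}{\bar a^2(\bar a+1)}.$$

We also have $V=U+(1-U)W$, with $W\sim\mathsf{Beta}(d,b)$ independent of $U$. Let $\tilde W\sim\mathsf{Beta}(d+1,b)$ be the size-biased version of $W$, again independent of $U$, and put $\tilde V=U+(1-U)\tilde W$.

Apply Cauchy–Schwarz, then (2) conditionally on $V$, and then Tonelli's theorem. This gives
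$$\begin{aligned}\sqrt{v_j\,\mathbb E\xi^2}\ge\mathbb E[Q(U)\xi]&=\frac1{\bar a}\int\mathbb E\Big[\frac{u(V-u)}{\sqrt{\tau(V)}}\,\Big|\,U=u\Big]\pi_j(u)\,\mathrm dQ(u)\\&=\frac d{\bar a\bar b}\int\mathbb E\big[\tau(\tilde V)^{-1/2}\,\big|\,U=u\big]\,\tau(u)\pi_j(u)\,\mathrm dQ(u).\end{aligned}$$

Write $\mathrm dQ=q\,\mathrm du+\mathrm d\mu$ with $\mu$ singular, and set $Z_j=q(U)\tau(U)\tau(\tilde V)^{-1/2}$. The last integral is at least $\mathbb EZ_j+\int\tau\pi_j\,\mathrm d\mu$. By Jensen's inequality,
$$\gamma_j:=\log\Big(\mathbb EZ_j+\int\tau\pi_j\,\mathrm d\mu\Big)-\mathbb E\log Z_j\ge0.\tag{11}$$

Insert this into the definition of $\Delta_j$, and use $h(U|V)=h(B)+\mathbb E\log V$. The term $\mathbb E\log q(U)$ cancels, leaving
$$\begin{aligned}\Delta_j-\gamma_j\ge{}&\mathsf D(B)+\log\frac{\bar a(\bar a+1)}{a\bar b}-\frac12\log\frac{\bar a}{b-1}\\&+\mathbb E\log\tau(U)-\mathbb E\log V-\frac12\mathbb E\log\tau(\tilde V).\end{aligned}\tag{12}$$

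**Evaluation of (12).** The logarithmic moments of beta variables give
$$\begin{aligned}\mathbb E\log\tau(U)&=\psi(a)+\psi(\bar b)-2\psi(N),\\ \mathbb E\log V&=\psi(\bar a)-\psi(N),\\ \mathbb E\log(1-\tilde V)&=\psi(b)-\psi(N)-1/\bar b.\end{aligned}$$
Applying (2) to $W$, conditionally on $U$, we obtain
$$\mathbb E\log\tilde V-\mathbb E\log V=\frac{\operatorname{Cov}(W,\log V)}{\mathbb EW}=\frac{\mathbb E[W(1-V)/V]}{\bar b\,\mathbb EW}\le\frac1{\bar b}\,\mathbb E\frac{1-V}V\le\frac1{\bar a-1}.$$
The first inequality holds because $(1-V)/V$ decreases in $W$ for fixed $U$. Finally, Lemma 6 gives $\mathsf D(B)\ge\delta(d)-\eta(\bar a)$.

Substitute these into (12), and use $\psi(x)=\log x-\frac1{2x}+O(x^{-2})$. The logarithms and the terms $\psi(N)$ cancel, and we arrive at
$$\Delta_j-\gamma_j\ge\delta(d)+\frac1{4\bar a}-\frac1{2a}-\frac1{4b}-C(a^{-2}+b^{-2}).$$
Since $1/a-1/\bar a\le e_j$, it follows that
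$$\Delta_j\ge\gamma_j+\delta(d)-\frac1{4a}-\frac1{4b}-Ce_j.\tag{13}$$
As $\gamma_j\ge0$, this proves the lemma. ∎

## Appendix C: Proof of Lemma 9

For the sine density, $q=\tau^{-1/2}$. Define $\phi$ by $\Gamma(x+\frac12)/\Gamma(x)=\sqrt x\,\mathrm e^{-\phi(x)}$. For $x\ge1$, the Stirling expansions of $\log\Gamma$ and $\psi$ give
$$\phi(x)=\frac1{8x}+O(x^{-2}),\qquad\phi'(x)=-\frac1{8x^2}+O(x^{-3}).$$
By (10),
$$s_j=\frac{N+1}{\sqrt{k_jl_j}}\,\mathrm e^{-\phi(k_j)-\phi(l_j)}.\tag{14}$$

**The term $L$.** Since $\mathbb E\log q(U_j)=\psi(N)-\frac12\psi(k_j)-\frac12\psi(l_j)$, we have
$$\log s_j-\mathbb E\log q(U_j)=\frac3{2N}-\frac38\Big(\frac1{k_j}+\frac1{l_j}\Big)+O(k_j^{-2}+l_j^{-2}).$$
The errors sum to $O(\varepsilon)$, which proves the first claim.

**A spectral bound on $t_j$.** We use the known spectrum of the Wright–Fisher operator [13]. Consider the form
$$\mathcal E(g)=\sum_{i,j}\mathbb E\big[(\min(U_i,U_j)-U_iU_j)\,\partial_ig(\mathbf U)\,\partial_jg(\mathbf U)\big].$$
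It is diagonalized by the orthogonal polynomials of the law of $\mathbf U$, with eigenvalue $\ell(\ell+N-1)$ in degree $\ell$. Thus, if $g$ is orthogonal to all affine functions and $g_1$ is affine,
$$2(N+1)\,\mathbb Eg^2\le\mathcal E(g)=\mathcal E(g+g_1)-\mathcal E(g_1).\tag{15}$$
Each $Q(U_j)$ lies in the closure of the polynomials for this form, as one sees by approximating $q$ by polynomials in $L^2(\tau\pi_j)$.

For $1\le j<m$, apply (15) with $g=R_{j+1}-R_j$ and $g_1=V-U$. Since $\tau q^2=1$, we get
$$t_j\le\frac N{2d}\Big[\frac1{s_j^2}+\frac1{s_{j+1}^2}-\frac{2\chi}{s_js_{j+1}}-\frac{d(N-d)}{N(N+1)}\Big],\qquad\chi=\mathbb E\sqrt{\frac{U(1-V)}{V(1-U)}}.\tag{16}$$

**A lower bound on $\chi$.** In terms of independent gamma variables with the indicated shapes,
$$\chi=\mathbb E\Big[\Big(1+\frac{\Gamma_d}{\Gamma_a}\Big)^{-1/2}\Big(1+\frac{\Gamma_d}{\Gamma_b}\Big)^{-1/2}\Big]=\mathbb E\Big[\Big(1+\frac{\Gamma_{1/2}}{\Gamma_a}+\frac{\Gamma'_{1/2}}{\Gamma_b}\Big)^{-d}\Big].$$
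Indeed, both expressions equal $\mathbb E\exp(-\Gamma_d\Gamma_{1/2}/\Gamma_a-\Gamma_d\Gamma'_{1/2}/\Gamma_b)$. With independent $Y\sim\mathsf{Beta}(\frac12,a)$ and $Y'\sim\mathsf{Beta}(\frac12,b)$, this becomes
$$\begin{aligned}\chi=\mathbb E\Big[\frac{(1-Y)^d(1-Y')^d}{(1-YY')^d}\Big]&\ge\mathbb E\big[(1-Y)^d(1-Y')^d(1+dYY')\big]\\&=\rho_j\,\mathrm e^{-x-y}(1+\kappa),\end{aligned}$$
where
$$x=\phi(a)-\phi(\bar a),\qquad y=\phi(b)-\phi(\bar b),\qquad\kappa=\frac d{(2\bar a+1)(2\bar b+1)}.$$
Put $z=\phi(\bar a)+\phi(\bar b)$. Then (14) and (16) yield
$$t_j\le\frac N{2(N+1)^2}\Big\{\mathrm e^{2z}\,\frac{a\bar b\,\mathrm e^{2x}+\bar ab\,\mathrm e^{2y}-2ab(1+\kappa)}d-(N-d)\Big(1+\frac1N\Big)\Big\}.\tag{17}$$

**Expansion of (17).** Let $\lambda=1/\bar a+1/\bar b$. Each of $1/a$, $1/b$, $d\lambda$ and $1-\rho_j^2=dN/(\bar a\bar b)$ is $O(Ne_j)$, and $\lambda^2=O(e_j)$. Integrating $\phi'$ gives $\mathrm e^{2x}-1=\frac d{4a\bar a}(1+O(1/a))$, and similarly for $y$. Therefore,
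$$\begin{aligned}\frac{a\bar b(\mathrm e^{2x}-1)}d&=\frac N{4\bar a}-\frac14+O(Ne_j),&\qquad\frac{2ab\kappa}d&=\frac12+O(Ne_j),\\ \frac{\bar ab(\mathrm e^{2y}-1)}d&=\frac N{4\bar b}-\frac14+O(Ne_j),&\qquad\mathrm e^{2z}&=1+\frac\lambda4+O(e_j).\end{aligned}$$
Since $a\bar b+\bar ab-2ab=d(N-d)$, the expression in braces in (17) equals $N\lambda/2-2+O(Ne_j)$. Hence
$$t_j\le\frac14\Big(\frac1{k_{j+1}}+\frac1{l_j}\Big)-\frac1N+O(e_j),\qquad1\le j<m.$$

For the boundary term, (15) with $g=R_1$ and $g_1=U_1$ gives
$$t_0\le\frac{Nl_1}{2(N+1)^2}\Big(\mathrm e^{2\phi(k_1)+2\phi(l_1)}-1-\frac1N\Big)=O(\varepsilon).$$
Likewise $t_m=O(\varepsilon)$. Summing over $j$ proves the bound on $T$. ∎

## Appendix D: Proof of Part 3 of Theorem 3

Fix $\alpha\in(0,1/2)$ and use all ranks in $[\alpha N,(1-\alpha)N]$. Then $d_j=1$ for $1\le j<m$, and $\varepsilon=O(1/n)$. The hypothesis, (5) and (13) imply
$$\sum_{j=1}^{m-1}\gamma_j=O(1/n).\tag{18}$$

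**The absolutely continuous part of $Q$.** Let $\omega=\log(q\sqrt\tau)$ and $\theta=\arctan\omega$. Since $\tilde W\sim\mathsf{Beta}(2,b)$, the quantity
$$|\log Z_j-\omega(U_j)|\le\frac{\tilde W}{U_j}+\frac{\tilde W}{1-\tilde W}$$
has second moment $O(n^{-2})$. With $Y=\log(Z_j/\mathbb EZ_j)$, definition (11) gives
$$\gamma_j\ge\mathbb E[\mathrm e^Y-1-Y]\ge\tfrac13\,\mathbb E\min(Y^2,1).$$
The arctangent is bounded and Lipschitz, so $\operatorname{Var}\theta(U_j)\le C(\gamma_j+n^{-2})$.

The likelihood ratio $\pi_{j+1}(u)/\pi_j(u)=(l_j-1)u/(k_j(1-u))$ has variance $O(1/n)$ under $\pi_j$. Two applications of Cauchy–Schwarz and (18) now give
$$\sum_{j<m}\big|\mathbb E\theta(U_{j+1})-\mathbb E\theta(U_j)\big|\le C\Big(\sum_{j<m}\operatorname{Var}\theta(U_j)\Big)^{1/2}\to0.$$

If $k_j=\lfloor pN\rfloor$, then $\pi_j=O(\sqrt n)$ and $\mathbb E(U_j-p)^2=O(1/n)$. Hence $\mathbb E\theta(U_j)\to\theta(p)$ at every Lebesgue point $p\in(\alpha,1-\alpha)$ of the bounded function $\theta$. It follows that $\theta$ is almost everywhere constant on this interval. As $\alpha$ is arbitrary, $q$ is almost everywhere a constant multiple of $\tau^{-1/2}$.

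**The singular part of $Q$.** We now have $\mathbb EZ_j\le C\,\mathbb E(1-\tilde W)^{-1/2}=O(1)$. Thus (11) gives
$$\sum_{j<m}\gamma_j\ge\log\Big(1+c\int\tau\sum_{j<m}\pi_j\,\mathrm d\mu\Big).$$
For $u\in(\alpha,1-\alpha)$, the sum $\sum_{j<m}\pi_j(u)$ is $n$ times a binomial probability that tends to one. Fatou's lemma and (18) force $\mu((\alpha,1-\alpha))=0$. Therefore $\mu=0$, and $Q$ is an affine function of $\arcsin\sqrt u$. ∎

## Appendix E: Proof of Lemma 10

Assume that $\mathbf G$ is nondegenerate, and let $\zeta=d_{\rm TV}((Y_1,Y_2),\mathbf G)$. Let $\zeta(y)$ be the distance between the two conditional laws of the second coordinate, given that the first equals $y$. The triangle inequality gives $\mathbb E\zeta(Y_1)\le2\zeta$. Hence
$$\mathbb P[\zeta(Y_1)>400\zeta]\le1/200.\tag{19}$$

Put $\Lambda=-\log(1-F)$. By Rényi's representation [14], we can write $\Lambda(Y_1)=A$ and $\Lambda(Y_2)=A+W$, where
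$$A=\sum_{i=b+d}^{a+b+d-1}\frac{E_i}i,\qquad W=\sum_{i=b}^{b+d-1}\frac{E_i}i,$$
and the $E_i$ are independent standard exponential variables. Let $\sigma^2=\operatorname{Var}W$, let $\Psi$ be the cdf of $(W-\mathbb EW)/\sigma$, and put $x_0=-\mathbb EW/\sigma$.

**Two good values of $Y_1$.** Since $a\ge d$, we may redraw $E_{b+d},\dots,E_{b+2d-1}$ to obtain a copy $A'$ of $A$. The difference $A'-A$ is a sum of independent Laplace variables, so it is symmetric with kurtosis at most $6$. Since $b\ge d$, its variance lies in $[\sigma^2/2,2\sigma^2]$. The Paley–Zygmund and Chebyshev inequalities give
$$\mathbb P\big[\sigma/2\le A'-A\le10\sigma\big]\ge\tfrac12\big(\tfrac1{24}-\tfrac1{50}\big)>\tfrac1{100}.$$
By (19), there exist $y,y'$ with $\zeta(y),\zeta(y')\le400\zeta$ and $\Lambda(y')-\Lambda(y)=\lambda\sigma$ for some $\lambda\in[\frac12,10]$.

For $x\ge x_0$, choose $t$ with $\Lambda(t)=\Lambda(y')+\mathbb EW+\sigma x$. At $t$, the conditional cdfs of $Y_2$ given $y'$ and $y$ equal $\Psi(x)$ and $\Psi(x+\lambda)$, respectively. The two conditional Gaussian laws have equal variances. Thus there are numbers $z(x)$, and a number $\nu$ independent of $x$, such that
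$$|\Psi(x)-\Phi(z(x))|\le400\zeta,\qquad|\Psi(x+\lambda)-\Phi(z(x)+\nu)|\le400\zeta,\tag{20}$$
where $\Phi$ is the standard Gaussian cdf.

**Large $d$.** The weights $1/(i\sigma)$ in $W/\sigma$ lie in $[\frac1{2\sqrt d},\frac2{\sqrt d}]$. Hence the skewness $\kappa$ of $W$ lies in $[1/\sqrt d,4/\sqrt d]$.

The characteristic function of $\Psi$ has logarithm $-t^2/2+\kappa(\mathrm it)^3/6+O(t^4/d)$ for $|t|\le\sqrt d/4$. Its modulus is at most $(1+t^2/(4d))^{-d/2}$ for all $t$. Fourier inversion therefore gives the Edgeworth expansion
$$\Psi(x)=\Phi(x)-\frac\kappa6(x^2-1)\Phi'(x)+O(1/d),$$
uniformly in $b$ and $x$.

We may assume that $\zeta$ is below a small absolute constant. For large $d$, applying $\Phi^{-1}$ in (20) gives
$$\nu=\lambda-\frac\kappa6(2x\lambda+\lambda^2)+O(\zeta+1/d),\qquad x\in\{0,1\}.$$
Subtracting the two equations yields $\kappa\lambda/3=O(\zeta+1/d)$. Hence $\zeta\ge c/\sqrt d$ for all $d\ge d_*$, where $d_*$ is absolute.

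**Bounded $d$.** Let $d<d_*$. The bounds on the weights show that $\Psi(0)$, $\Psi(\lambda)$ and $\Psi(x_0+\lambda)$ lie in $[c_1,1-c_1]$ for an absolute $c_1>0$. Also, $\Psi(x_0)=0$.

Suppose that $400\zeta\le c_1/2$. Then (20) at $x=0$ gives $|\nu|\le C$, and at $x=x_0$ it gives $z(x_0)+\nu\ge-C$. It follows that $400\zeta\ge\Phi(z(x_0))\ge\Phi(-2C)$. In either case, $\zeta$ is bounded below by an absolute constant. ∎

## Appendix F: Proof of Theorem 5

**Part (a).** Choose a closed interval $I\subset(0,1)$ that lies in the neighborhood of condition 2) and contains $[\alpha,1-\alpha]$ in its interior. Let $\tilde Q$ equal $Q$ on $I$ and continue along its tangent lines outside $I$. Its derivative $\tilde q$ is $\beta$-Hölder on $[0,1]$ and bounded away from $0$ and $\infty$.

Markov's inequality gives $|Q|\le C\tau^{-1/r}$, as in [1, Lemma 8]. For a fixed integer $s\ge2/r$ and large $n$, the function $\pi_j\tau^{-s}$ is a bounded multiple of the $\mathsf{Beta}(k_j-s,l_j-s)$ pdf. By Hoeffding's binomial bound, it is $O(\mathrm e^{-cn})$ outside $I$. Since $\log x\le x$ and $\int_0^1\mathrm du/q(u)=\|f\|_2^2$, it follows that
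$$\mathbb E\big(Q(U_j)-\tilde Q(U_j)\big)^2\le C\mathrm e^{-cn},\qquad\mathbb E\log\frac{\tilde q(U_j)}{q(U_j)}\le C\mathrm e^{-cn}.$$

In particular, the regression slopes of $Q$ and $\tilde Q$ differ by an exponentially small amount. We have $\operatorname{Var}\tilde q(U_j)=O(n^{-\beta})$ and $\operatorname{Var}\tau(U_j)=O(1/n)$. Applying (10) to $\tilde Q$, and Taylor's formula to the logarithm, we obtain
$$s_j=\mathbb E\tilde q(U_j)+O(n^{-(1+\beta)/2}),\qquad0\le\log\mathbb E\tilde q(U_j)-\mathbb E\log\tilde q(U_j)\le Cn^{-\beta}.\tag{21}$$
Hence $L\le Cmn^{-\beta}\le Cn^{1-\beta}S$, because $m\le NS$.

The number $s_j(\mathbb ER_j^2)^{1/2}$ is the $L^2$ distance from $Q(U_j)$ to the affine functions of $U_j$. Comparing with the tangent line at $p_j$ gives $\mathbb ER_j^2=O(n^{-1-\beta})$, so $T=O(n^{1-\beta}S)$. Finally, $\mathsf D(\mathbf U)\le S$ by Lemma 6, and Lemma 7 proves part (a).

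**Part (b).** Let $\varphi$ be a nonzero smooth function supported in $[-1,1]$. For each of the given sample sizes, set
$$P_n(u)=n^{-(1+\beta)/2}\sum_{1\le j\le m,\ j\text{ odd}}\varphi\big(\sqrt n(u-p_j)\big).$$
For large $n$ the summands have disjoint supports, so $\|P_n^{(\ell)}\|_\infty\le Cn^{(\ell-1-\beta)/2}$ for $\ell=0,1,2$. Choose sample sizes with $n_1$ large and $n_{i+1}\ge n_i^2$, and define the parent by
$$Q(u)=u+\sum_{i\ge1}P_{n_i}(u).$$
Then $\frac12\le q\le2$. Since $0<\beta<1$,
$$|q(u)-q(v)|\le C\sum_in_i^{-\beta/2}\min\{1,\sqrt{n_i}\,|u-v|\}\le C|u-v|^\beta.$$
Thus conditions 1)–3) hold.

Take $n=n_i$. The earlier terms of the series have second derivative $O(n^{(1-\beta)/4})$, and the later terms are $O(n^{-1-\beta})$ uniformly. Together they are within $o(n^{-(1+\beta)/2})$ of an affine function in $L^2(\pi_j)$, uniformly in $j$.

By Chebyshev's inequality and the assumption on the gaps, $U_j$ falls in a bump of $P_n$ centered at another rank with probability $o(1)$. Also, $\sqrt n(U_j-p_j)$ is asymptotically $\mathcal N(0,\tau(p_j))$, with matching variance, uniformly over central ranks. Since $\varphi$ is not affine, we conclude that, uniformly in $1\le j\le m$,
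$$n^{1+\beta}\,\mathbb ER_j^2\ge c\quad(j\text{ odd}),\qquad n^{1+\beta}\,\mathbb ER_j^2=o(1)\quad(j\text{ even}).$$

The triangle inequality now gives $t_j\ge cn^{1-\beta}/d_j$ for $0\le j<m$. As $d_m\ge\alpha d_0$, it follows that $T\ge cn^{1-\beta}S$.

For this parent, (21) holds with $\tilde q=q$. Therefore $L\ge-Cmn^{-(1+\beta)/2}$, and Lemma 7 yields
$$\mathsf D(\mathbf X)\ge\tfrac12\log\big(1+cn^{1-\beta}S\big)-Cmn^{-(1+\beta)/2}.$$
The last term is $o(1)$ because $m=o(\sqrt n)$. It is also $o(n^{1-\beta}S)$ because $m\le NS$ and $\beta<1$. This proves part (b). ∎
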